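# A SIMPLE $(2/3-\epsilon)$-APPROXIMATION FOR UNWEIGHTED NON-PREEMPTIVE THROUGHPUT MAXIMIZATION ON A FIXED NUMBER OF MACHINES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the problem of scheduling the largest possible number of jobs non-preemptively, between their arrival times and deadlines, on $m$ identical machines. For constant $m$, the $1-1/e$ barrier for this problem was broken by the $0.6448$-approximation of [Im-Li-Moseley, IPCO 2017 and SIDMA 2020]. That algorithm and its recent improvements all round a configuration LP at random. We give a short, self-contained proof of the Im-Li-Moseley theorem that uses neither a configuration LP nor probability. Our algorithm takes the better of a greedy schedule and a schedule read off a vertex of an assignment LP. It is deterministic, has ratio $2/3-\epsilon$, and runs in polynomial time for fixed $m$ and $\epsilon$, for any length of the time horizon. Better ratios are known; our contribution is the simpler proof.

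## 1. Introduction.

When machines cannot finish all of their jobs on time, a natural goal is to finish as many as they can. This is *throughput maximization*, also called Job Interval Scheduling (JIS). The input consists of $m$ identical machines and $n$ jobs. Job $j$ has an integer size $p_j\ge1$ and a *window* $W_j=(r_j,d_j]\subseteq(0,T]$, whose integer endpoints are its arrival time and deadline. To schedule $j$ is to reserve an interval of length $p_j$ inside $W_j$ on one machine. Intervals reserved on the same machine must be disjoint. We write $\mathsf{opt}$ for the largest number of jobs that can be scheduled.

The problem is NP-hard [9]. Bar-Noy et al. [2] obtained the ratio $1-1/(1+1/m)^m$, and Chuzhoy et al. [5] obtained $1-1/e-\epsilon$ when the possible intervals of each job are listed explicitly. Im, Li and Moseley [11] were the first to pass $1-1/e$. Their main theorem [11, Theorem 1.1] states that, for some $\alpha_0>0.6448$ and every $\epsilon>0$, JIS has an $(\alpha_0-\epsilon)$-approximation with running time $n^{O(m/\epsilon^5)}$. Three papers from 2026 improve the ratio by adding further tools to the configuration LP; see Table 1.1.

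| | ratio, up to $\epsilon$ | main ingredients |
|---|---|---|
| Im et al. [11] | $0.6448$ | configuration LP, two randomized roundings, a concentration bound, a numerical inequality, a separate construction for large $T$ |
| Armbruster et al. [1] | $3/4$ | the partition of [5], superblocks, configuration LP, matching jobs to sampled slots, concentration for dependent variables |
| Tong and Xu [14] | $13/17$ | the framework of [1], joint distributions on triples of blocks |
| Cherniavskii et al. [4] | $11/12$ | the framework of [1], joint distributions on groups of blocks, planar separators |
| this paper | $2/3$ | a greedy algorithm on a binary tree, an assignment LP |

*Table 1.1. Polynomial-time guarantees above $1-1/e$ for unweighted JIS with constant $m$. The first four hold in expectation, and they extend to arbitrary $m$ through a separate algorithm of [11].*

**1.1. Our Results.** We prove the following theorem.

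THEOREM 1.1. *For every $\epsilon\in(0,1)$, there is a deterministic $(2/3-\epsilon)$-approximation algorithm for unweighted* JIS *on $m$ identical machines with running time $n^{O(m/\epsilon^4)}\cdot\mathrm{poly}(\log T)$.*

The factor $\mathrm{poly}(\log T)$ is the usual dependence on the bit length of the input, which [11] leaves implicit.[^1] Theorem 1.1 thus gives the main theorem of [11] for all $m$ and $T$, with $\alpha_0=2/3$ and a smaller exponent. The complementary theorem of [11], whose ratio tends to $1$ as $m$ grows, is neither used nor reproved here.

**1.2. Our Techniques.** As in [11], we compute two schedules and keep the larger. The first, $A$, is built greedily. Each round takes the unused part of an interval that has room for $\Theta(m/\epsilon^4)$ more jobs and fills it by exhaustive search. The search counts a job twice if its window lies inside the interval, since such a job will get no later chance. Informally, call the other jobs *global*, and let $X$ be the set of global jobs in the optimum. Up to small errors, a counting argument gives
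$$2|A|\ \ge\ 2\,\mathsf{opt}-|X|.$$

For the second schedule, $B$, we cut time into blocks and let a job use only the blocks inside its window. The order within a block is then irrelevant, and an assignment LP suffices. Up to small errors, we show that
$$|B|\ \ge\ |X|.$$
The sum of the two inequalities gives the ratio $2/3$.

The second inequality is what makes the configuration LP unnecessary. The second rounding in [11] gives up the jobs placed near the ends of their windows, so the first rounding must beat $1-1/e$ on them. Our second procedure makes up for the global jobs wherever the optimum runs them, so the greedy factor $1/2$ on these jobs is enough. To achieve this, we take the intervals of the rounds from a shifted binary tree, bottom up. The window of almost every global job then contains a run of blocks much longer than the job, and Hall's condition shows that there is room to move the job there.

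**1.3. Related Work.** Several ingredients come from earlier work. Chuzhoy et al. [5] use greedy schedules to cut time into pieces that are small enough for enumeration; the greedy $1/2$-approximation appears in [2, 13]. Adding a second schedule that packs jobs by volume into blocks inside their windows is the idea of Im et al. [11].

The closest analogue of our two inequalities is in the pseudo-polynomial $(4/5-\epsilon)$-approximation of Armbruster et al. [1]. It balances local against global jobs, and one of its roundings recovers almost all global jobs, using a configuration LP with $\Theta_\epsilon(\log T)$ jobs per block. We borrow the word "global" from them, with a different definition.

Hyatt-Denesik et al. [10] apply a randomly shifted hierarchical partition to JIS with few distinct sizes. Replacing a random shift by an odd number of fixed shifts follows Chan [3]. Lemma 2.3 is a weighted variant of the classical analysis of the locally greedy algorithm [6]. Lemma 2.5 is the vertex-counting argument of Lenstra et al. [12].

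**1.4. Organization.** Section 2 contains the entire proof. Section 2.1 sets up the tree, Sections 2.2 and 2.3 give the two procedures, and Section 2.4 combines them.

## 2. Proof of Theorem 1.1.

Intervals are open on the left and closed on the right, and $|I|$ denotes the length of $I$. A point $x$ *splits* $(u,v]$ if $u<x<v$. Thus, if an interval $I'$ meets $I$ but is not contained in it, then an endpoint of $I$ splits $I'$. We use the same letter for a schedule and its set of jobs, and write $p(S)$ for the total size of a set $S$ of jobs.

Let $q$ be the smallest odd integer with $q\ge 11/\epsilon$, and let $k=mq^4$.

**2.1. Preprocessing.** Schedules of $O(k)$ jobs inside a given union of intervals can be searched exhaustively. We try all $n^{O(k)}$ ways of giving each machine an ordered list of jobs, and start each job as early as it fits. This solves the instance exactly if $\mathsf{opt}<k$, so we assume $\mathsf{opt}\ge k$.

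Let $H=\lceil\log_2T\rceil$. For a *shift* $s\in\{0,\dots,q-1\}$, the *root* is the interval $(-s2^H,(q-s)2^H]$, which contains $(0,T]$. Halving it recursively $H$ times gives a binary tree of intervals, called *cells*, whose leaves have length $q$. A job $j$ is *bad* for $s$ if $W_j$ is split by an endpoint of a cell of length at least $q|W_j|$.

LEMMA 2.1. *Every job is bad for at most one shift.*

*Proof.* Let $2^h$ be the least power of two that is at least $|W_j|$; note that $h\le H$. An endpoint $x$ of a cell of length at least $q|W_j|$ satisfies $x\equiv-s2^H \pmod{q2^h}$, so it is a multiple of $2^h$. At most one multiple $x$ of $2^h$ splits $W_j$. Since $q$ is odd, the congruence $x\equiv -s2^H\pmod q$ then determines $s$. ∎

The algorithm runs the two procedures below for each of the $q$ shifts and returns the largest schedule found. For the analysis, fix an optimal schedule, and fix a shift for which at most $\mathsf{opt}/q$ of its jobs are bad.

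**2.2. The First Procedure.** Initially all time in the root is *free* and all jobs are *available*. A cell is *rich* if $k$ available jobs can be scheduled in its free part. Round $i=1,2,\dots$ has three steps.

1. If the root is rich, walk down from it to a rich cell $I_i$ with no rich child. Otherwise let $I_i$ be the root, and let this round be the last. The free part of $I_i$ is the *region* $R_i$.
2. Give job $j$ the weight $w_i(j)=2$ if $W_j\subseteq I_i$, and $w_i(j)=1$ otherwise.
3. Find a maximum-weight schedule $A_i$ of available jobs inside $R_i$. From now on, these jobs are not available and $R_i$ is not free.

The regions partition the root, so $A=\bigcup_iA_i$ is a feasible schedule.

LEMMA 2.2. *The number $N$ of rounds is at most $3\,\mathsf{opt}/k$, no $I_i$ is a leaf, and the procedure takes time $n^{O(k)}\cdot\mathrm{poly}(\log T)$.*

*Proof.* In every round but the last, $A_i$ has weight at least $k$, and hence at least $k/2$ jobs. So $N\le 2\,\mathsf{opt}/k+1\le3\,\mathsf{opt}/k$.

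A leaf holds at most $mq<k$ jobs, so it is neither rich nor the root. Hence $I_i$ has two children, and neither is rich. At most $m$ jobs of a schedule run across the midpoint of $I_i$. Therefore every schedule of available jobs in $R_i$ has fewer than $2k+m$ jobs. Exhaustive search thus performs Step 3, as well as the $O(H)$ richness tests of Step 1. ∎

Consider any schedule $O$ that runs each of its jobs inside a single region, and let $O_i$ be its part in $R_i$. We call $j\in O$ *global* if there is a round $i$ with $j\in A_i\cup O_i$ and $w_i(j)=1$. Let $X\subseteq O$ be the set of global jobs.

LEMMA 2.3. $2|A|\ge 2|O|-|X|$.

*Proof.* Let $S$ be the set of jobs that lie in $O_i\cap A_{i'}$ for some $i'<i$. The window of such a job $j$ meets $R_i$, which is disjoint from $I_{i'}$, so $w_{i'}(j)=1$. Hence $S\subseteq X$, and every job of $S$ had weight $1$ when it entered $A$. Since $O_i\setminus S$ was a candidate in round $i$,
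$$2|A|-|S|\ \ge\ \sum_iw_i(A_i)\ \ge\ \sum_iw_i(O_i\setminus S)\ \ge\ 2|O\setminus S|-|X\setminus S|\ =\ 2|O|-|X|-|S|.\qquad∎$$

**2.3. The Second Procedure.** This procedure builds a new schedule from all $n$ jobs. It uses the first procedure only to choose *cut points*, which are integers of two kinds.

- For every round $i$ and each endpoint $x$ of $I_i$, the points $x$ and $x\pm|I_i|/(2q)$ are cut points.
- Call the arrival times, completion times and deadlines of the jobs in $A$ *marks*. Sort the $3|A|$ marks, keeping repetitions. Every $(mq)$-th mark is a cut point.

The cut points divide the root into intervals called *blocks*. Each block lies in one region, because the endpoints of all $I_i$ are cut points. Each block is split by fewer than $mq$ marks. There are fewer blocks than cut points, and by Lemma 2.2 the set $Q$ of cut points satisfies
$$m|Q|\ \le\ 6mN+\frac{3\,\mathsf{opt}}q\ \le\ \frac{18\,\mathsf{opt}}{q^4}+\frac{3\,\mathsf{opt}}q\ \le\ \frac{4\,\mathsf{opt}}q. \tag{2.1}$$

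A *bin* $b$ is a block on one particular machine, and its capacity $\ell_b$ is the length of the block. The bin is *allowed* for job $j$ if the block is contained in $W_j$. The following LP has a variable $y_{jb}\ge0$ for each job $j$ and each bin $b$ allowed for it:
$$\max\ \sum_{j,b}y_{jb}\qquad\text{subject to}\qquad \sum_by_{jb}\le1\quad\forall j,\qquad\quad \sum_jp_jy_{jb}\le \ell_b\quad\forall b.$$
We compute an optimal vertex $y$, of value $\mathrm{OPT}_{\mathrm{LP}}$, in time polynomial in $n$ and $\log T$. In each bin $b$ we run the jobs with $y_{jb}=1$ one after another. This gives a feasible schedule $B$.

To analyze $B$, take the fixed optimal schedule and delete the bad jobs and the jobs that run across a cut point. From now on, $O$ denotes the resulting schedule. Each cut point costs at most $m$ jobs, so (2.1) gives
$$|O|\ \ge\ (1-5/q)\,\mathsf{opt}. \tag{2.2}$$
Every job of $O$ runs inside one block, and hence inside one region. So the set $X$ is defined and Lemma 2.3 applies. Our goal in this subsection is the following bound.

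LEMMA 2.4. $|B|\ge|X|-22\,\mathsf{opt}/q$.

We first compare $B$ with the LP.

LEMMA 2.5. $|B|\ge\mathrm{OPT}_{\mathrm{LP}}-4\,\mathsf{opt}/q$.

*Proof.* Call a job *fractional* if it has a positive variable but is not in $B$. At a vertex, the number of positive variables is at most the number of tight job constraints plus the number of bins. Every job with a tight constraint has a positive variable. A fractional job has at least two if its constraint is tight, and at least one otherwise. So there are no more fractional jobs than bins, of which there are at most $4\,\mathsf{opt}/q$ by (2.1). Each job contributes at most $1$ to the objective. ∎

The *core* $C_j$ of job $j$ is the union of the blocks contained in $W_j$; it is an interval or empty. Let
$$Y=\{j\in O:\ |C_j|\ge q^2p_j\}.$$
The choice of shift ensures that almost all global jobs are in $Y$.

LEMMA 2.6. $|Y|\ge|X|-12\,\mathsf{opt}/q$.

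*Proof.* Let $j\in X$, and take $i$ with $j\in A_i\cup O_i$ and $w_i(j)=1$. Then $W_j$ meets $I_i$ but is not contained in it, so an endpoint $x$ of $I_i$ splits $W_j$. As $j$ is not bad, $|W_j|>|I_i|/q$. Thus $W_j$ contains the interval between $x$ and one of the cut points $x\pm|I_i|/(2q)$, and so $|C_j|\ge|I_i|/(2q)$.

It follows that $j\in Y$ unless $p_j>|I_i|/(2q^3)$. Since $p(A_i\cup O_i)\le2m|I_i|$, at most $4mq^3$ jobs of $A_i\cup O_i$ are this large. Summing over the rounds gives $|X\setminus Y|\le4mq^3N\le12\,\mathsf{opt}/q$. ∎

The schedule $O$ may run a job outside its core, which the LP forbids. The marks ensure that this happens only a few times in each block.

LEMMA 2.7. *In any block $D$, the schedule $O$ runs at most $3mq$ jobs whose windows do not contain $D$.*

*Proof.* Among the marks that split $D$, let $c$ be the number of completion times and $a$ the number of others, so $a+c<mq$. Each job in question has an arrival time or deadline that splits $D$. Hence at most $a$ of these jobs belong to $A$. Let $U$ be the set of the remaining ones, which were available in every round.

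Let $R_i$ be the region containing $D$. At most $c+m$ jobs of $A_i$ run at some time in $D$, since each of them either completes strictly inside $D$ or is running at its right endpoint. Remove these jobs from $A_i$ and insert the jobs of $U$ in their positions in $O$. The result was a candidate in round $i$. As $A_i$ has maximum weight and all weights are $1$ or $2$, we get $|U|\le2(c+m)$. The total is at most $a+2c+2m\le3mq$. ∎

We now use the supply–demand form of Hall's theorem [8]. Suppose that the left vertices of a bipartite graph have supplies and the right vertices have capacities. If no set of left vertices has more supply than its neighbors have capacity, then all supplies can be sent fractionally along the edges without exceeding any capacity.

LEMMA 2.8. $\mathrm{OPT}_{\mathrm{LP}}\ge(1-6/q)|Y|$.

*Proof.* Let $Z$ be a union of consecutive blocks, and let $Y_Z=\{j\in Y:C_j\subseteq Z\}$. A job $j\in Y_Z$ has size at most $|Z|/q^2$. Its core is nonempty, and its window meets at most one further block on each side of the core. So $O$ runs $j$ either in $Z$, or in a block adjacent to $Z$ that $W_j$ does not contain. Applying Lemma 2.7 to the at most two adjacent blocks gives
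$$p(Y_Z)\ \le\ m|Z|+2\cdot3mq\cdot\frac{|Z|}{q^2}\ =\ (1+6/q)\,m|Z|. \tag{2.3}$$

Give each $j\in Y$ the supply $(1-6/q)p_j$, and join it to its allowed bins. For $Y'\subseteq Y$, let $Z_1,\dots,Z_t$ be the maximal intervals of $\bigcup_{j\in Y'}C_j$. Each of these cores lies in one $Z_g$, so by (2.3) the supply of $Y'$ is at most $m\sum_g|Z_g|$. This is exactly the capacity of the neighbors of $Y'$.

Hence all supplies can be sent. If $j$ sends $z_{jb}$ to bin $b$, then the values $z_{jb}/p_j$ form a feasible LP solution of value $(1-6/q)|Y|$. ∎

Since $|Y|\le\mathsf{opt}$, Lemmas 2.5, 2.8 and 2.6 give
$$|B|\ \ge\ |Y|-10\,\mathsf{opt}/q\ \ge\ |X|-22\,\mathsf{opt}/q,$$
which proves Lemma 2.4.

**2.4. Combining the Two Procedures.** Adding Lemmas 2.3 and 2.4 cancels $|X|$. By (2.2),
$$3\max\{|A|,|B|\}\ \ge\ 2|A|+|B|\ \ge\ 2|O|-\frac{22\,\mathsf{opt}}q\ \ge\ \Big(2-\frac{32}q\Big)\mathsf{opt}.$$
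As $q\ge11/\epsilon$, the larger schedule has at least $(2/3-\epsilon)\,\mathsf{opt}$ jobs. Each of the $q\le k\le n$ shifts takes time $n^{O(k)}\cdot\mathrm{poly}(\log T)$, and $k=O(m/\epsilon^4)$. Theorem 1.1 follows. ∎

[^1]: If arithmetic operations are counted at unit cost, a standard preprocessing removes this factor. Using $\mathrm{poly}(n)$ operations, the algorithm of Frank and Tardos [7] replaces the $3n$ input numbers by integers of $O(n^3)$ bits, preserving the sign of every integer linear form whose coefficients have absolute sum at most $n+2$. Jobs $j_1,\dots,j_t$ can run in this order on one machine exactly when $r_{j_a}+p_{j_a}+\dots+p_{j_b}\le d_{j_b}$ for all $a\le b$, so the feasible orders do not change. The proof of Theorem 1.1 does not use this remark.
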